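\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\Prm}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Man}{\mathcal M}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\xx}[1]{x^{(#1)}}
\newcommand{\yy}[1]{y^{(#1)}}
\newcommand{\zz}[1]{z^{(#1)}}
\newcommand{\dd}[1]{d^{(#1)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}

\title{\bf Automatic Differentiation of Smooth Time-Varying\\ Iterations without Contraction}
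\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for unrolled differentiation usually need the update mappings to contract near the solution. We show that smoothness can replace contraction. Consider a $C^\infty$ parametric iteration whose updates change arbitrarily from step to step, subject to step-independent bounds on their derivatives near the limit. At almost every parameter where the iterates converge linearly, their derivatives of every order converge, at no worse a rate, to the approximate derivatives of the limit. If the linear convergence is locally uniform, no parameter is exceptional and the derivatives are classical.

For $C^r$ updates, $r\ge2$, whose Jacobians at the limit have norm at most $M\ge1$, the iterate rate $q$ gives the derivative rate $q^{1-1/r}M^{1/r}$ whenever this is below one. Gradient descent on a strongly convex function attains this number, also when it exceeds one. For uniformly analytic updates and locally uniform convergence, we find the optimal exponent of the polynomial factor by which the derivatives lag. In that setting an error $e^{-c\sqrt k}$ forces the derivatives to converge if $c^2>2\ln2\,\ln M$, and does not if $c^2<2\ln 2\,\ln M$. We give applications to proximal gradient methods with bounded schedules, to overparameterized stochastic gradient descent and to the Sinkhorn potentials.
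\end{abstract}

\section{Introduction}\label{sec:intro}

Let $u$ range over an open set $\Omega$ of parameters, and let an algorithm produce
\begin{equation}\tag{$\mathcal R_k$}\label{itr}
  \xx{k+1}(u):=\A_k(\xx{k}(u),u)
\end{equation}
from a starting point $\xx0(u)$. The index on $\A_k$ accounts for a schedule of step sizes, momentum parameters, preconditioners or data samples. We write $\psi(u)$ for the limit of the iterates when it exists. Bilevel learning and sensitivity analysis need $D\psi(u)$. Automatic differentiation (AD), or unrolling, returns $D\xx k(u)$ in its place, computed from
\begin{equation}\tag{$\mathcal{DR}_k$}\label{itr:D}
  D\xx{k+1}(u)=D_x\A_k(\xx k(u),u)\,D\xx k(u)+D_u\A_k(\xx k(u),u).
\end{equation}

A user of AD typically knows one thing about the algorithm, namely a convergence theorem for \eqref{itr}. We ask whether this is enough. \emph{Does convergence of the iterates, by itself, imply convergence of their derivatives, and at the same rate?} For general sequences of smooth functions it does not. We prove that for sequences generated by uniformly smooth updates, linear convergence does suffice at almost every parameter. We also determine how the answer depends on the smoothness of the updates and on the speed of the iterates.

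\subsection{Convergence of Automatic Differentiation under Contraction}

For a fixed update $\A$, Gilbert \cite{Gil92} proved that $D\xx k$ converges when $D_x\A$ has spectral radius below one at the solution. Beck \cite{Bec94} allowed updates that converge to such a mapping. Griewank et al.\ \cite{GBC93} treated contractive preconditioned iterations, and Bolte et al.\ \cite{BPV22} treated nonsmooth contractions. Even under contraction, the $j$-th derivatives can trail the iterates by a factor $k^j$, as shown for $j=1,2$ in \cite{GP04}. The transient phase is studied in \cite{SGB22,MKO26}.

Our starting point is the work of Mehmood and Ochs \cite{MO24}, in which the updates need not converge. They assume that the $\A_k$ share a fixed point, that their linearizations share one too, and that $\rho:=\limsup_k\norm{D_x\A_k}<1$ at this point. If the iterates converge with rate $q$ and the $D\A_k$ are uniformly Lipschitz, the derivative error is then $\bigO(k\max(q,\rho+\delta)^k)$ for small $\delta>0$. After applying this to proximal gradient methods, continuing \cite{MO22}, they conclude that derivatives inherit the rate of the algorithm. All these proofs treat \eqref{itr:D} as a perturbed stable linear recursion, so its stability has to be assumed or verified separately.

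\subsection{Updates That Do Not Contract}

Many linearly convergent algorithms violate the contraction hypothesis. If the fixed points are not isolated, $D_x\A_k$ has the eigenvalue one. Long-step schedules such as that of \cite{AP23} deliberately use expanding steps. With irregular momentum there may be no common norm in which the updates contract.

Some cases have been settled through their special structure. Falconer \cite{Fal83} differentiates the limit of a stationary iteration near a transversally attracting manifold of fixed points, and Arbel and Mairal \cite{AM22} treat gradient flows of Morse--Bott functions. Pauwels and Vaiter \cite{PV23} use an invariance of the Sinkhorn--Knopp algorithm. For stochastic gradient descent, Iutzeler et al.\ \cite{IPV24} assume that every sampled function is strongly convex. A general argument meets a known obstacle: stability of an orbit need not imply stability of the linearization along it \cite{LK07,BC14}.

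\subsection{Contributions}

Let $M\ge1$ bound the norms of $D_x\A_k$ at the limit for large $k$. Smoothness of the updates is always meant near the limit and uniformly in $k$, and each iterate is assumed equally smooth near the parameter in question (Assumptions~\ref{ass:reg} and~\ref{ass:ana}).
\begin{enumerate}
\item For $C^\infty$ updates, at almost every parameter of linear convergence, the derivatives of all orders converge with a rate no worse than that of the iterates (Corollary~\ref{cor:smooth}). We need no contraction, spectral condition, common fixed point or uniqueness of solutions. Differentiability of $\psi$ is part of the conclusion. It holds in the approximate sense in general, and classically when the linear convergence is locally uniform.
\item For $C^r$ updates we obtain the rate $q^{1-j/r}M^{j/r}$ for the $j$-th derivative, when this is below one (Theorem~\ref{thm:main}). This rate is attained by gradient descent with two step sizes on a strongly convex function. Hence no finite smoothness suffices in (i). No sublinear rate suffices either (Theorem~\ref{thm:sharp}).
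\item For analytic updates and locally uniform error $\bigO(q^k)$, the derivative error is at most $k^{\gamma+o(1)}q^k$, with an explicit exponent $\gamma=\gamma(q,M)$. Sublinear errors $e^{-c\sqrt k}$ still suffice when $c^2>2\ln2\,\ln M$ (Theorem~\ref{thm:ana}). For $M>1$, neither the exponent nor the constant can be improved (Theorem~\ref{thm:ana:sharp}).
\item For definable, $C^\infty$ partly smooth problems, we extend (i) to proximal gradient methods with any bounded momentum and any step sizes bounded away from $0$ and $\infty$, provided the limit is non-degenerate. We also treat stochastic gradient descent under a Polyak--\L ojasiewicz inequality with zero optimal loss, and the Sinkhorn potentials, which \cite{PV23} does not cover (Section~\ref{sec:app}).
\end{enumerate}

\subsection{Related Ideas in Dynamics and Approximation Theory}

The proof of Theorem~\ref{thm:main} feeds a Landau--Kolmogorov interpolation inequality back into the chain rule. A Remez inequality \cite{BG73} makes this possible on measurable sets. Shrinking the domain by about $M^{-1/r}$ per step, in order to control an $r$-th derivative, is the device behind Yomdin's volume estimates \cite{Yom87}. With Yomdin's theory, Burguet \cite{Bur20} bounded the Lyapunov exponents of a single $C^\infty$ map by entropy at Lebesgue almost every point, and showed that this fails in finite smoothness. That result limits the growth of derivatives, whereas we need their convergence. For analytic updates we use a Beurling-type weighted algebra, and Bernstein's method of reading smoothness from polynomial approximation.

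\subsection{Notation}

The state space $\X$ and the parameter space $\Prm\supset\Omega$ are Euclidean. In Section~\ref{sec:main} the norm of $\X$ may be replaced by any other norm. The product $\X\times\Prm$ carries the maximum of the two norms, and multilinear maps carry the induced norms. The maps $\xx0\colon\Omega\to\X$ and $\A_k\colon\X\times\Omega\to\X$ are Borel, and $|E|$ is Lebesgue measure. We set
\[
  \rate(w^{(k)}):=\limsup_{k\to\infty}\norm{w^{(k)}}^{1/k},\qquad
  \dd k:=\xx{k+1}-\xx k,\qquad q(u):=\rate(\dd k(u)).
\]
Thus $q(u)<1$ means that the iterates converge (R-)linearly, and then $q(u)=\rate(\xx k(u)-\psi(u))$.

The domain of $\psi$ need not be open. Symmetric multilinear maps $X_1,\dots,X_j$ are \emph{approximate derivatives} of $\psi$ at $u^*$ if
\begin{equation}\label{eq:approx}
  \psi(u^*+h)=\psi(u^*)+\sum_{l=1}^j\frac1{l!}X_l[h,\dots,h]+o(\norm h^j)
\end{equation}
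as $u^*+h\to u^*$ within some set of Lebesgue density one at $u^*$. They are unique, by Lemma~\ref{lem:interp} applied to the difference of two such expansions. In particular they equal the usual derivatives when those exist, and we denote them by $D^l\psi(u^*)$ as well.

\section{Differentiation of Iterations without Contraction}\label{sec:main}

\subsection{Problem Setting}

Our hypothesis on the updates concerns only their smoothness. For an integer $r\ge2$, we call $u^*\in\Omega$ \emph{$r$-regular} if the following holds.

\begin{assumption}\label{ass:reg}
\begin{enumerate}
\item The sequence $\xx k(u^*)$ has a limit $x^*$.
\item Each $\xx k$ is $C^r$ on a neighbourhood of $u^*$, which may depend on $k$.
\item On some neighbourhood of $(x^*,u^*)$, the maps $\A_k$ are $C^r$ for all large $k$, and their derivatives of orders $1,\dots,r$ are bounded independently of $k$.
\end{enumerate}
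\end{assumption}
For such a parameter we define the finite number
\[
  M(u^*):=\max\Big\{1,\ \limsup_{k\to\infty}\norm{D_x\A_k(x^*,u^*)}\Big\}.
\]

\begin{remark}\label{rem:reg}
\begin{enumerate}
\item Suppose that $\A_k(x,u)=\A(x,u,p_k)$, where $\A$ and $\xx0$ are $C^\infty$ and $(p_k)$ is any sequence in a compact set. Then every parameter at which the iterates converge is $r$-regular for all $r$.
\item Momentum variables and adaptive step sizes can be included in the state, provided the enlarged update is smooth near the limit. Rules that are singular at the solution, such as Polyak steps or secant updates, are outside our setting.
\end{enumerate}
\end{remark}

\subsection{Automatic Differentiation of Smooth Updates}

\begin{theorem}\label{thm:main}
Let $1\le j<r$ be integers.
\begin{enumerate}
\item For almost every $r$-regular $u^*$ with $q(u^*)^{1-j/r}M(u^*)^{j/r}<1$, the map $\psi$ has approximate derivatives up to order $j$ at $u^*$, and
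\[
  \rate\big(D^j\xx k(u^*)-D^j\psi(u^*)\big)\le q(u^*)^{1-j/r}M(u^*)^{j/r}.
\]
\item Let $u^*$ be any $r$-regular parameter. Suppose that $\sup_U\norm{\xx k-\psi}=\bigO(q^k)$ on a neighbourhood $U$ of $u^*$, where $q\in(0,1)$, and that $q^{1-j/r}M(u^*)^{j/r}<q'<1$. Then $\psi$ is $C^j$ on some neighbourhood $U'$ of $u^*$, and $\sup_{U'}\norm{D^j\xx k-D^j\psi}=\bigO(q'^{\,k})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The mechanism is that $D^r\xx k$ enters the chain rule for $D^r\xx{k+1}$ only linearly. As long as the lower derivatives are under control, it therefore grows at most like $M^k$, however large $r$ is. Interpolation between this bound and the bound $q^k$ on the increments then controls the lower derivatives.

Letting $r\to\infty$ removes $M$ from the conclusion and gives our central result.

\begin{corollary}\label{cor:smooth}
For almost every $u^*$ that is $r$-regular for all $r$ and satisfies $q(u^*)<1$, the map $\psi$ has approximate derivatives of all orders at $u^*$, and
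\begin{equation}\label{eq:transfer}
  \rate\big(D^j\xx k(u^*)-D^j\psi(u^*)\big)\le\rate\big(\xx k(u^*)-\psi(u^*)\big)\qquad\text{for all }j\ge1.
\end{equation}
At every $u^*$ that is $r$-regular for all $r$ and near which $\xx k-\psi=\bigO(q^k)$ uniformly, with $q\in(0,1)$, the conclusion of Theorem~\ref{thm:main}(ii) holds for all $j\ge1$ and all $q'\in(q,1)$.
\end{corollary}

\begin{remark}
Without uniformity, a null set has to be excluded. The iteration $\xx{k+1}=\tanh(2\xx k)$, $\xx0=u$, converges linearly for every $u\in\R$, but $D\xx k(0)=2^k$. The theorems of \cite{MO24} apply at a prescribed parameter and need fewer derivatives, so they remain preferable when contraction is available and smoothness is low.
\end{remark}

\subsection{Automatic Differentiation of Analytic Updates}

Rates do not see subexponential factors, and they say nothing about sublinear convergence. For analytic updates we can address both points.

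\begin{assumption}\label{ass:ana}
The sequence $\xx k(u^*)$ has a limit $x^*$, and each $\xx k$ is real analytic near $u^*$. For large $k$, the maps $\A_k$ extend to uniformly bounded holomorphic maps on a fixed complex neighbourhood of $(x^*,u^*)$.
\end{assumption}
For $q\in(0,1)$ and $M\ge1$, put
\[
  \gamma(q,M):=\left[\log_2\Big(1+\frac{\ln(1/q)}{\ln(M/q)}\Big)\right]^{-1}\ \ge\ 1.
\]

\begin{theorem}\label{thm:ana}
Let $u^*$ satisfy Assumption~\ref{ass:ana}, let $M:=M(u^*)$, and let the iterates converge on a neighbourhood $U$ of $u^*$.
\begin{enumerate}
\item Suppose that $\sup_U\norm{\xx k-\psi}=\bigO(q^k)$ with $q\in(0,1)$, and let $\gamma>\gamma(q,M)$. Then $\psi$ is $C^\infty$ on some neighbourhood $U'$ of $u^*$, and
\[
  \sup_{U'}\norm{D^j\xx k-D^j\psi}=\bigO(k^{j\gamma}q^k)\qquad\text{for all }j\ge1.
\]
\item Suppose that $\sup_U\norm{\xx k-\psi}=\bigO(e^{-c\sqrt k})$ with $c>0$. Let $j\ge1$ and
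\[
  0<c'<c-\frac{2j\ln2\,\ln M}{c}.
\]
Then $\psi$ is $C^j$ on some neighbourhood $U'$ of $u^*$, and $\sup_{U'}\norm{D^j\xx k-D^j\psi}=\bigO(e^{-c'\sqrt k})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ana}.
\end{proof}

Since $\gamma(q,1)=1$, the case $M=1$ gives the classical lag $k^j$, up to an arbitrarily small power of $k$. Expanding steps can make the lag longer, but it stays polynomial.

\subsection{Sharpness}

The loss in Theorem~\ref{thm:main} already occurs for gradient descent, $\A_k(x,u)=x-\alpha_k\nabla_xF(x,u)$. We call $F\colon\R^3\times\R\to\R$ a \emph{$C^r$ instance} if $F(\cdot,u)$ is strongly convex, uniformly in $u$, with minimizer $0$, and $\nabla_xF$ is $C^r$ with bounded derivatives of orders $1,\dots,r$. A \emph{$C^\infty$ instance} is a $C^r$ instance for every $r$.

\begin{theorem}\label{thm:sharp}
Let $q\in(0,1)$ and $M>1$. In both parts below, the starting point and the step sizes $\alpha_k\in\{1,\frac1{1+M}\}$ are independent of $u$, and $M(u)=M$ for all $u$.
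\begin{enumerate}
\item For every $r\ge2$ there are a $C^r$ instance and a run of gradient descent such that $\rate(\sup_u\norm{\xx k(u)})=q$ and
\[
  \rate\big(D^j\xx k(u)\big)=q^{1-j/r}M^{j/r}\qquad\text{for all }u\in\R,\ 1\le j<r.
\]
In particular, if $q^{r-1}M>1$, the output of AD grows exponentially along a subsequence, at every parameter.
\item Let $(\eps_k)$ be positive and non-increasing, with $\eps_k\to0$ and $\eps_k^{1/k}\to1$. There are a $C^\infty$ instance and a run of gradient descent such that $\sup_u\norm{\xx k(u)}=\bigO(\eps_k)$, while $(D\xx k(u))_k$ is unbounded for every $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For Theorem~\ref{thm:ana}, two polynomial maps of the plane $\X=\mathbb C$ are enough.

\begin{theorem}\label{thm:ana:sharp}
Let $M>1$, and let $\eps_k=q^k$ with $q\in(0,1)$, or $\eps_k=e^{-c\sqrt k}$ with $c>0$. There are $a_0>0$ and a sequence of updates, each equal to $x\mapsto Mx$ or to $x\mapsto x^2$, such that the iterates started at $\xx0(u)=a_0e^{\mathrm iu}$ satisfy $|\xx k(u)|\le\eps_k$ and $M(u)=M$ for all $u\in\R$. Along a subsequence, for all $u$ and $j\ge1$, they satisfy, respectively,
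\[
  |D^j\xx k(u)|\ge C_j\,k^{j\gamma(q,M)}q^k
  \quad\text{or}\quad
  |D^j\xx k(u)|\ge\exp\Big(\Big(\frac{2j\ln2\,\ln M}{c}-c-o(1)\Big)\sqrt k\Big),
\]
where $C_j>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ana:sharp}.
\end{proof}

\section{Differentiation of Optimization Algorithms}\label{sec:app}

The results above turn a convergence theorem for an algorithm into one for its derivatives. We give three examples.

\subsection{Proximal Gradient-type Methods}

To minimize $f(\cdot,u)+g(\cdot,u)$, start from $\xx{-1}=\xx0$ and iterate
\begin{equation}\tag{APG}\label{itr:APG}
  \yy k:=\xx k+\beta_k(\xx k-\xx{k-1}),\qquad
  \xx{k+1}:=\prox_{\alpha_kg(\cdot,u)}\big(\yy k-\alpha_k\nabla_xf(\yy k,u)\big).
\end{equation}
This includes proximal gradient descent and FISTA \cite{BT09}.

\begin{assumption}[Data and Schedule]\label{ass:data}
The function $f$ is $C^\infty$ on $\X\times\Omega$, and each $g(\cdot,u)$ is proper, lower semi-continuous and convex. The maps $f$, $g$ and $\xx0$ are definable in one o-minimal structure \cite{DM96}. The $\alpha_k$ lie in a compact interval $I\subset(0,\infty)$, the $\beta_k$ lie in a compact interval $J\subset\R$, and neither depends on $u$.
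\end{assumption}

\begin{assumption}[Non-degenerate Partial Smoothness at $(x^*,u^*)$]\label{ass:ND}
There are a $C^\infty$ manifold $\Man\ni x^*$ and an open set $\Omega'\ni u^*$ such that $g$ is partly smooth \cite{Lew02} relative to $\Man\times\Omega'$ and $C^\infty$ on this set. Moreover, $-\nabla_xf(x^*,u^*)\in\ri\partial_xg(x^*,u^*)$.
\end{assumption}

Least squares and logistic losses with $\ell_1$ or group penalties meet the structural parts of these assumptions.

\begin{theorem}\label{thm:APG}
Let Assumption~\ref{ass:data} hold. Then \eqref{eq:transfer} holds for \eqref{itr:APG} at almost every $u^*$ such that $q(u^*)<1$ and $(\psi(u^*),u^*)$ satisfies Assumption~\ref{ass:ND}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:APG}.
\end{proof}

\begin{remark}
The rate statements of \cite[Section~3]{MO24} also assume linear convergence of the iterates and non-degeneracy. Theorem~\ref{thm:APG} drops their further requirements: convexity of $f$, restricted positive definiteness, step sizes below $2/L$ (with $L$ the Lipschitz constant of $\nabla_xf$), convergence of $\alpha_k$ and $\beta_k$ when momentum is used, and a start close to the solution. The price is higher smoothness, definability and a null set of parameters. For programs built from the usual piecewise smooth operations, the output of AD equals $D\xx k$ almost everywhere \cite{BP20}.
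\end{remark}

\subsection{Stochastic Gradient Descent}

Let $F=\frac1N\sum_{i=1}^Nf_i$ and $\xx{k+1}=\xx k-\alpha\nabla_xf_{i_k}(\xx k,u)$. The indices $i_k$ are independent and uniform, and the same indices are used for all $u$.

\begin{corollary}\label{cor:SGD}
Let $\xx0$ and $f_1,\dots,f_N\ge0$ be $C^\infty$, and let each $\nabla_xf_i(\cdot,u)$ be $L$-Lipschitz. Suppose that $\norm{\nabla_xF}^2\ge2\nu F$ on $\X\times\Omega$, with $0<\nu\le L$, and that $0<\alpha<2\nu/L^2$. Then almost surely, for almost every $u$ and all $j\ge1$,
\[
  \rate\big(D^j\xx k(u)-D^j\psi(u)\big)\le q(u)\le(1-2\alpha\nu+\alpha^2L^2)^{1/2}<1.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:SGD}.
\end{proof}
Unlike the mean square bounds of \cite{IPV24}, this needs no convexity. The minimizers may form a continuum, and $\psi(u)$ is the one selected by the sample path.

\subsection{The Sinkhorn--Knopp Algorithm}

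Let $a(u)$ and $b(u)$ be positive probability vectors, and let $G(u)$ be a matrix with positive entries. With entrywise operations, the update of the potential is
\[
  \A(x,u):=\ln a-\ln\Big(G\,\frac{b}{G^Te^x}\Big).
\]
By Birkhoff's theorem \cite{FL89}, $\A(\cdot,u)$ is $\rho(u)$-Lipschitz in the seminorm $\norm x_{\rm var}:=\max_ix_i-\min_ix_i$. Here $\rho(u)<1$ is the square of the Birkhoff coefficient of $G(u)$, which is continuous in $G(u)$.

\begin{corollary}\label{cor:Sinkhorn}
Let $a$, $b$, $G$ and $\xx0$ be $C^r$ on $\Omega$, and let $1\le j<r$. Then the limit potential $\psi$ is $C^{r-1}$. For every $u^*$ and every $q'\in(\rho(u^*)^{1-j/r},1)$, we have $D^j\xx k-D^j\psi=\bigO(q'^{\,k})$ uniformly near $u^*$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:Sinkhorn}.
\end{proof}
Pauwels and Vaiter \cite[Remark~3.5]{PV23} list two limitations of their theorem for $C^2$ data. It covers the transport plans but not the potentials, and its locally uniform factor is $\rho^{1/2}$. The corollary removes the first under the same hypothesis. For $C^\infty$ data it also replaces the factor by any number above $\rho$.

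\section{Conclusion}

For uniformly $C^\infty$ time-varying updates, linear convergence of an algorithm justifies unrolling it at almost every parameter, with no loss in the rate. Finite smoothness costs the factor $(M/q)^{1/r}$ in the worst case. Analyticity and locally uniform convergence reduce the loss to a polynomial, and admit errors as large as $e^{-c\sqrt k}$ for $c^2>2\ln2\,\ln M$. Our bounds are asymptotic and do not limit the length of the transient phase. We have not decided the borderline case $c^2=2\ln2\,\ln M$.

\appendix

\section{Preliminaries}

Both lemmas are classical. The first combines the inequalities of Remez and Landau--Kolmogorov.

\begin{lemma}\label{lem:interp}
For each $r\ge1$ there is $\Gamma=\Gamma(r,\dim\Prm)$ with the following property. Let $B\subset\Prm$ be a closed ball of radius $\rho$, let $E\subset B$ be measurable with $|E|\ge|B|/2$, and let $\phi$ be an $\X$-valued $C^r$ map near $B$. Then
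\[
  \rho^j\sup_B\norm{D^j\phi}\le\Gamma\Big(\sup_E\norm\phi+\rho^r\sup_B\norm{D^r\phi}\Big),\qquad0\le j\le r.
\]
\end{lemma}
\begin{proof}
By rescaling and composing with linear functionals of norm one, we may take $\rho=1$ and $\phi$ scalar.

Polynomials $p$ of degree below $r$ satisfy $\sup_B|p|\le\Gamma'\sup_E|p|$, with $\Gamma'$ independent of $E$. Otherwise there would be such polynomials $p_n$ with $\sup_B|p_n|=1$ and $|p_n|\le1/n$ on at least half of $B$. A subsequence converges uniformly to a polynomial $p\ne0$ with $|B\cap\{|p|\le\eps\}|\ge|B|/2$ for every $\eps>0$. Then $p$ vanishes on a set of positive measure, which is impossible. By equivalence of norms, all derivatives of such polynomials on $B$ are also bounded by a constant times $\sup_E|p|$.

Apply this to the Taylor polynomial $p$ of $\phi$ of degree $r-1$ at the centre of $B$. The claim follows because the derivatives of $\phi-p$ of orders $0,\dots,r$ are bounded on $B$ by $\sup_B\norm{D^r\phi}$.
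\end{proof}

\begin{lemma}\label{lem:Bernstein}
Let $B'\subset B$ be concentric closed balls in $\Prm$ of radii $\delta/2$ and $\delta$. Every $\X$-valued polynomial $p$ of degree at most $n$ satisfies $\sup_{B'}\norm{D^jp}\le(2jn/\delta)^j\sup_B\norm p$ for $j\ge1$.
\end{lemma}
\begin{proof}
In one variable, Bernstein's inequality gives $|p'(0)|\le n\max_{[-1,1]}|p|$. Compose with a linear functional and apply it $j$ times, on segments of half-length $\delta/(2j)$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The main step is an estimate on balls that shrink geometrically.

\begin{proposition}\label{prop:core}
Let $u^*$ be $r$-regular, $q\in(0,1)$, $M>M(u^*)$ and $\sigma:=(q/M)^{1/r}$. Suppose that, for some $C_0$ and $k_0$, the set
\[
  E:=\{u\in\Omega:\ \norm{\dd k(u)}\le C_0q^k\text{ for all }k\ge k_0\}
\]
has density one at $u^*$. Then there are $K$, $C_1$ and $\delta>0$ with the following property. Let $B_k$ be the closed ball of radius $\rho_k:=\delta\sigma^k$ about $u^*$. For all $k\ge K$, the map $\xx k$ is $C^r$ near $B_k$, and
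\begin{equation}\label{eq:core}
  \rho_{k+1}^j\sup_{B_{k+1}}\norm{D^j\dd k}\le C_1q^k,\qquad0\le j\le r.
\end{equation}
If $u^*$ is interior to $E$, the same constants work for all centres sufficiently close to $u^*$.
\end{proposition}

\begin{proof}
\emph{Choice of constants.} Fix $M_0\in(M(u^*),M)$. Since $r\ge2$, the maps $D_x\A_k$ are uniformly Lipschitz near $(x^*,u^*)$ for large $k$. So there are $\tau,\Lambda>0$ and $k_1\ge\max(k_0,1)$ such that, for $k\ge k_1$, the map $\A_k$ is $C^r$ on the open ball $V$ of radius $\tau$ about $(x^*,u^*)$ and satisfies there
\[
  \norm{D_x\A_k}\le M_0,\qquad\norm{D^s\A_k}\le\Lambda\quad(1\le s\le r).
\]
Let $P_r$ be the number of partitions of a set of $r$ elements, and put
\begin{gather*}
  C_1:=\Gamma(C_0+2),\qquad C_2:=1+C_1/q,\qquad C_3:=\Lambda P_rC_2^r,\\
  \theta_j:=\max(q,\sigma^j)\le\theta_1<1\quad(j\ge1),\qquad\theta:=\max(\sigma^r,q\theta_1)<q.
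\end{gather*}
None of these depends on $K$ or $\delta$. Choose $K\ge k_1$ so that for all $k\ge K$,
\begin{equation}\label{eq:K}
  \max\big\{\norm{\xx k(u^*)-x^*},\ q^k,\ \Lambda C_2k\theta_1^k\big\}<\frac\tau2,\qquad C_3k^r\theta^k\le(M-M_0)q^k.
\end{equation}
Then choose $\delta$ so small that $\xx K$ is $C^r$ near $B_K$, that $|E\cap B_k|\ge|B_k|/2$ for all $k\ge K$, and that
\begin{equation}\label{eq:delta}
  \rho_K\le q^K,\qquad\rho_K^j\sup_{B_K}\norm{D^j\xx K}\le q^K\quad(1\le j\le r).
\end{equation}

\emph{Induction.} Write $\zz k(u):=(\xx k(u),u)$. We show for all $k\ge K$ that
\begin{equation}\tag{$H_k$}
  \xx k\text{ is }C^r\text{ near }B_k,\qquad\zz k(B_k)\subset V,\qquad\rho_k^r\sup_{B_k}\norm{D^r\xx k}\le q^k.
\end{equation}
For $k=K$ this follows from \eqref{eq:K}, \eqref{eq:delta} and the mean value inequality. Assume $(H_K),\dots,(H_k)$.

For $K\le i<k$ we have $\rho_{i+1}^r\norm{D^r\dd i}\le2q^i$ on $B_{i+1}$, and $\norm{\dd i}\le C_0q^i$ on $E$. Lemma~\ref{lem:interp} therefore gives \eqref{eq:core} with $i$ in place of $k$. Summing the increments, we obtain on $B_k$, for $1\le j\le r$,
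\[
  \rho_k^j\norm{D^j\xx k}\le\sigma^{j(k-K)}q^K+C_1\sum_{i=K}^{k-1}\sigma^{j(k-1-i)}q^i\le C_2k\theta_j^k.
\]
Also $\rho_k\le\sigma^{k-K}q^K\le\theta_1^k$. Hence
\begin{equation}\label{eq:lower}
  \rho_k^j\sup_{B_k}\norm{D^j\zz k}\le C_2k\theta_j^k,\qquad1\le j\le r.
\end{equation}

The map $\xx{k+1}=\A_k\circ\zz k$ is $C^r$ near $B_k$. By \eqref{eq:lower} and \eqref{eq:K}, $\rho_k\norm{D\xx{k+1}}<\tau/2$ on $B_k$. Together with $\norm{\xx{k+1}(u^*)-x^*}<\tau/2$, this gives $\zz{k+1}(B_{k+1})\subset V$.

Since $r\ge2$, we have $D^r\zz k=(D^r\xx k,0)$. By Fa\`a di Bruno's formula, $D^r\xx{k+1}$ is the sum of $D_x\A_k(\zz k)D^r\xx k$ and fewer than $P_r$ terms of the form
\[
  D^s\A_k(\zz k)\big[D^{j_1}\zz k,\dots,D^{j_s}\zz k\big],\qquad s\ge2,\quad j_i\ge1,\quad j_1+\dots+j_s=r.
\]
In each such term $\theta_{j_1}\cdots\theta_{j_s}\le\theta$. Indeed, if $\theta_{j_i}=\sigma^{j_i}$ for all $i$, the product is $\sigma^r$. Otherwise one factor equals $q$, and there is at least one further factor, which is at most $\theta_1$. Thus, on $B_k$,
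\[
  \rho_k^r\norm{D^r\xx{k+1}}\le M_0q^k+C_3k^r\theta^k\le Mq^k.
\]
Multiplying by $\sigma^r=q/M$ completes $(H_{k+1})$. The induction has also established \eqref{eq:core} for every $k\ge K$.

\emph{Uniformity.} Let $u^*$ be interior to $E$. For $u\in E$ and $k\ge K$,
\[
  \norm{\xx k(u)-x^*}\le\norm{\xx K(u)-\xx K(u^*)}+\frac{2C_0q^K}{1-q}.
\]
After enlarging $K$, condition \eqref{eq:K} therefore holds with $\xx k(u)$ in place of $\xx k(u^*)$, for all $u$ in a ball about $u^*$ of radius less than $\tau/2$. For a small enough such ball, one $\delta$ meets the requirements above at all its points. The induction then applies to each of these centres, with the same $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Consider the countably many Borel sets $E$ of Proposition~\ref{prop:core} with rational $q\in(0,1)$, $C_0\in\N$ and $k_0=0$. By Lebesgue's density theorem, almost every $u^*$ is a density point of each of them that contains it. Let such a $u^*$ satisfy the hypothesis of (i). Then $q(u^*)<1$.

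Choose a rational $q>q(u^*)$ and $M>M(u^*)$ with $q\sigma^{-j}=q^{1-j/r}M^{j/r}<1$. For some $C_0$ we have $u^*\in E$, so the proposition applies. By \eqref{eq:core}, the limits $X_l:=\lim_kD^l\xx k(u^*)$ exist for $0\le l\le j$, and
\begin{equation}\label{eq:limits}
  \norm{D^l\xx k(u^*)-X_l}=\bigO\big((q\sigma^{-l})^k\big).
\end{equation}
As $q$ and $M$ can be taken arbitrarily close to $q(u^*)$ and $M(u^*)$, this is the asserted rate.

It remains to verify \eqref{eq:approx}. For $K\le i\le k$, \eqref{eq:core} and \eqref{eq:limits} give
\[
  \sup_{B_k}\norm{D^j\xx k-X_j}\le C(q\sigma^{-j})^i+\sup_{B_k}\norm{D^j\xx i-D^j\xx i(u^*)}.
\]
Letting $k\to\infty$ and then $i\to\infty$ shows that the left side tends to zero. Now let $u^*+h\in E$ with $\rho_{k+1}<\norm h\le\rho_k$. We have $\psi(u^*+h)=\xx k(u^*+h)+\bigO(q^k)$. Expand $\xx k$ at $u^*$ by Taylor's formula with remainder of order $j$. Replacing $D^l\xx k(u^*)$ by $X_l$ for $l<j$ costs $\bigO((q\sigma^{-l})^k\rho_k^l)=\bigO(q^k)$. Replacing $D^j\xx k$ by $X_j$ in the remainder costs $o(\norm h^j)$. Finally, $q^k=o(\rho_{k+1}^j)$. So \eqref{eq:approx} holds along $E$.

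(ii) Here $u^*$ is interior to $E$ for suitable $C_0$ and $k_0$. Choose $M>M(u^*)$ with $q\sigma^{-j}\le q'$. Evaluating \eqref{eq:core} at the centres gives a neighbourhood $U'$ of $u^*$ on which all $\xx k$, $k\ge K$, are $C^r$ and $\sup_{U'}\norm{D^l\dd k}=\bigO(q'^{\,k})$ for $l\le j$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ana}}\label{app:ana}

We treat both parts together. Let $\ell_*(t):=t\ln(1/q)$ in case (i) and $\ell_*(t):=c\sqrt t$ in case (ii). Then $\sup_U\norm{\xx k-\psi}\le C_0e^{-\ell_*(k)}$ for large $k$. Fix $\vartheta\in(0,1)$ and $\mu>\ln M$, and let $\ell:=\vartheta\ell_*$. At the end we take $\vartheta$ close to $1$ and $\mu$ close to $\ln M$.

\paragraph{Step 1: weights.}
Define $T$ on $[0,\infty)$ by
\begin{align*}
  \text{(i)}\quad&T(n):=n^{1/\gamma_1},&&\text{where }2^{1/\gamma_1}=1+\frac\lambda{\lambda+\mu},\quad\lambda:=\vartheta\ln(1/q),\\
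  \text{(ii)}\quad&T(n):=\big(b\ln(n+e)\big)^2,&&\text{where }b:=\frac{\vartheta c}{2\mu\ln2}.
\end{align*}
Informally, $T(n)$ is the earliest iteration at which oscillations of degree $n$ can be as large as the error. In both cases $T$ and $\ell\circ T$ are increasing and concave, $T(n)=\bigO(n)$, and $\ln n=o(T(n))$. The concave function $\Phi:=\ell\circ T+\mu T$ satisfies
\begin{equation}\label{eq:doubling}
  \Phi(2n)-\Phi(n)\le\ell(T(n))+\ln W
\end{equation}
for some constant $W\ge1$. In case (i), the left side is $(\lambda+\mu)(2^{1/\gamma_1}-1)T(n)=\lambda T(n)$. In case (ii), use $\ln(2n+e)\le\ln(n+e)+\ln2$ and $2\mu b^2\ln2=\vartheta cb$.

For integers $k,n\ge0$, let
\[
  w_k(n):=\exp\big(\ell(T(n))+\mu\,(T(n)-k)_+\big)\ge1.
\]
This is non-decreasing in $n$ and non-increasing in $k$. For $n\ge n'$, concavity and \eqref{eq:doubling} give
\[
  \ln\frac{w_k(n+n')}{w_k(n)}\le\Phi(n+n')-\Phi(n)\le\Phi(2n')-\Phi(n')\le\ln w_k(n')+\ln W.
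\]
Hence $w_k(n+n')\le Ww_k(n)w_k(n')$ for all $k,n,n'$.

Let $B\subset U$ be the closed ball of radius $\delta$ about $u^*$, with $\delta$ chosen below, and let $\norm\cdot_\infty$ be the supremum over $B$. For a vector-valued map $\phi$ on $B$, put
\[
  [\phi]_k:=\inf\Big\{\sum_{n\ge0}w_k(n)\norm{p_n}_\infty:\ \phi=\sum_{n\ge0}p_n,\ \ p_n\text{ a polynomial of degree}\le n\Big\}.
\]
This quantity is countably subadditive, non-increasing in $k$, and at least $\norm\phi_\infty$. Multiplying out the series shows that every $l$-linear map $Q$, $l\ge1$, satisfies
\begin{equation}\label{eq:algebra}
  [Q(\phi,\dots,\phi)]_k\le\norm Q\,(W[\phi]_k)^l.
\end{equation}

\paragraph{Step 2: one update.}
Fix $M_1\in(M,e^\mu)$, and write $y_i:=\xx i-x^*$ and $v_i:=\A_i(x^*,u^*)-x^*$. Then $v_i\to0$, because the $\A_i$ are uniformly Lipschitz near $(x^*,u^*)$ and $\xx i(u^*)\to x^*$. By Cauchy's estimates there are $\Lambda,R>0$ such that, for large $i$, the map $\A_i$ equals its Taylor series on the ball of radius $R$ about $(x^*,u^*)$, and the $l$-linear coefficient has norm at most $\Lambda R^{-l}$.

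Substitute $(y_i,u-u^*)$ into this series, and use \eqref{eq:algebra} and $[u-u^*]_k\le w_0(1)\delta$. When $[y_i]_k$ and $\delta$ are small, the terms of degree at least two contribute $\bigO([y_i]_k^2+\delta^2)$. Since $\limsup_i\norm{D_x\A_i(x^*,u^*)}<M_1$, there are $\eta_0,C>0$ and $i_0$ such that, for all $i\ge i_0$, all $k$ and all $\delta\le\eta_0$,
\begin{equation}\label{eq:onestep}
  [y_i]_k\le\eta_0\quad\Longrightarrow\quad[y_{i+1}]_k\le M_1[y_i]_k+C(\delta+\norm{v_i}).
\end{equation}

\paragraph{Step 3: using a small supremum.}
For $k\ge i\ge T(0)$ and $t\ge0$, we claim that
\begin{equation}\label{eq:regroup}
  [\phi]_k\le e^{\ell(i+t)+\mu t}\norm\phi_\infty+2e^{-\mu\min(t,\,k-i)}[\phi]_i.
\end{equation}
Let $N$ be the largest integer with $T(N)\le i+t$. Given $\phi=\sum p_n$, merge the terms with $n\le N$ into one polynomial $P$. Then $\norm P_\infty\le\norm\phi_\infty+\sum_{n>N}\norm{p_n}_\infty$, and so
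\[
  [\phi]_k\le w_k(N)\norm\phi_\infty+2\sum_{n>N}w_k(n)\norm{p_n}_\infty.
\]
Here $w_k(N)\le e^{\ell(i+t)+\mu t}$. For $n>N$ we have $T(n)-i>t$ and $w_k(n)/w_i(n)=e^{-\mu\min(T(n)-i,\,k-i)}$. This proves \eqref{eq:regroup}.

\paragraph{Step 4: the weighted norms stay bounded.}
Choose an integer $s\ge1$, and then $\eta>0$, such that
\[
  \frac{6M_1^se^{-\mu s}}{1-e^{-\mu s}}\le\frac13,\qquad2M_1^s\eta\le\eta_0.
\]
Put $H:=3M_1^s\eta$. Since $\vartheta<1$, the numbers
\[
  \xi_i:=2C_0\exp\big(\ell(i+i^{1/4})+\mu i^{1/4}-\ell_*(i)\big)+2He^{-\mu i^{1/4}}
\]
are summable. Choose $K\ge\max(i_0,T(0))$ large, and then $\delta\le\eta_0$ small, so that the error bound holds from $K$ on and
\[
  \sum_{i\ge K}\xi_i\le\frac\eta3,\qquad Cs\Big(\delta+\sup_{i\ge K}\norm{v_i}\Big)\le\eta,\qquad[y_K]_K\le\frac\eta3.
\]
To achieve the last inequality, use the Taylor series of $y_K$ at $u^*$. Its constant term contributes at most $w_0(0)\norm{\xx K(u^*)-x^*}$, which is small for large $K$. For fixed $K$, the remaining contribution tends to zero with $\delta$, because $w_0(n)=e^{\bigO(n)}$.

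We prove that $[y_k]_k\le\eta$ for $k=K,K+s,K+2s,\dots$ Suppose this holds at all indices in $S:=\{K,K+s,\dots,k\}$. For $i\in S$, iterating \eqref{eq:onestep} gives
\begin{equation}\label{eq:block}
  [y_{i'}]_i\le2M_1^s\eta\le\eta_0\qquad(i\le i'\le i+s).
\end{equation}
Thus $\Delta_i:=y_{i+s}-y_i$ satisfies $[\Delta_i]_i\le H$. By hypothesis, $\norm{\Delta_i}_\infty\le2C_0e^{-\ell_*(i)}$. We write $y_{k+s}=y_K+\sum_{i\in S}\Delta_i$ and apply \eqref{eq:regroup} to each $\Delta_i$, with $t=i^{1/4}$. This yields
\[
  [y_{k+s}]_{k+s}\le[y_K]_K+\sum_{i\in S}\xi_i+2H\sum_{i\in S}e^{-\mu(k+s-i)}\le\frac\eta3+\frac\eta3+\frac\eta3,
\]
and the induction is complete. By \eqref{eq:block} and monotonicity in the index,
\[
  [y_k]_k\le\eta_0\quad\text{and}\quad[\dd k]_k\le2\eta_0\qquad\text{for all }k\ge K.
\]

\paragraph{Step 5: derivatives.}
Let $U'$ be the open ball of radius $\delta/2$ about $u^*$. Each $w_k$ grows faster than any power of $n$. By Lemma~\ref{lem:Bernstein}, the series can be differentiated termwise on $U'$, so $\xx k$ is $C^\infty$ there for $k\ge K$.

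Fix $\kappa>1$, and let $N$ be the largest integer with $T(N)\le\kappa k$. Merging the terms of degree at most $N$ as in Step~3 gives
\[
  \sup_{U'}\norm{D^j\dd k}\le C'N^j\norm{\dd k}_\infty+2C'[\dd k]_k\sup_{n>N}\frac{n^j}{w_k(n)},\qquad C':=(2j/\delta)^j.
\]
For $n>N$ we have $T(n)>\kappa k$, so $w_k(n)\ge e^{\mu(1-1/\kappa)T(n)}$. Also $n^j=\bigO(e^{\mu(1-1/\kappa)T(n)/2})$. Therefore
\begin{equation}\label{eq:final}
  \sup_{U'}\norm{D^j\dd k}=\bigO\big(N^je^{-\ell_*(k)}+e^{-\mu(\kappa-1)k/2}\big).
\end{equation}

In case (i), $N\le(\kappa k)^{\gamma_1}$, and for large $\kappa$ the bound is $\bigO(k^{j\gamma_1}q^k)$. As $\vartheta\uparrow1$ and $\mu\downarrow\ln M$, we have $\gamma_1\to\gamma(q,M)$. So we may arrange $\gamma_1\le\gamma$.

In case (ii), $N\le e^{\sqrt{\kappa k}/b}$, and the bound is $\bigO(e^{-(c-j\sqrt\kappa/b)\sqrt k})$. As $\vartheta\uparrow1$, $\mu\downarrow\ln M$ and $\kappa\downarrow1$, we have $\sqrt\kappa/b\to2\ln2\,\ln M/c$. So we may arrange $c-j\sqrt\kappa/b>c'$.

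In both cases the lower derivatives obey the same bounds. Summing \eqref{eq:final} over the tail proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the construction, a short step plants a tiny oscillation, the following long steps amplify it, and the next short step erases it.

In case (i), put $\eps_k:=q^k$ and $r_i:=r$. In case (ii), put $r_i:=i$ and rescale so that $\eps_k\le1$. Take integers $1\le k_1<k_2<\cdots$ with $k_{i+1}\ge ik_i$. Below we require each $k_{i+1}$ to be large in terms of $i$ and $k_i$. Set
\[
  a_i:=\eps_{k_{i+1}}M^{-k_{i+1}},\qquad\omega_i:=a_i^{-1/r_i}q^{k_i},\qquad
  \alpha_k:=\begin{cases}\frac1{1+M}&\text{if }k\in\{k_1,k_2,\dots\},\\1&\text{otherwise.}\end{cases}
\]
Let $s_0:=1$ and $s_{k+1}:=(1-\alpha_k(1-q))s_k$. Each ratio $s_{k+1}/s_k$ equals $q$ or $\bar q:=1-\frac{1-q}{1+M}\in(q,1)$. So $q^k\le s_k\le\bar q^{\,k}$. Also $s_k^{1/k}\to q$, since the $k_i$ have density zero.

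\emph{The objective.} Let $\chi\in C^\infty(\R)$ equal one near $1$ and have compact support in $(\bar q,1/\bar q)$. Let $\zeta\colon\R^2\to\R^2$ be smooth and compactly supported, with $\zeta(y)=y$ for $\norm y\le2$. Write $v(t):=(\cos t,\sin t)$. For $x=(s,y)\in\R\times\R^2$, define
\begin{align*}
  G_i(x,u)&:=a_i\,\chi(s/s_{k_i})\,\langle\zeta(y),v(\omega_iu)\rangle,\\
  F(x,u)&:=\frac{1-q}2s^2+\frac{1+M}2\norm y^2-(1+M)\sum_{i\ge1}G_i(x,u).
\end{align*}
A partial derivative of $G_i$ of order $l$ in $x$ and order $j$ in $u$ is bounded by
\[
  C_l\,a_i\,q^{-lk_i}\omega_i^j=C_l\,a_i^{1-j/r_i}q^{(j-l)k_i}.
\]
Since $a_i\le M^{-ik_i}$, these bounds are summable over $i$ for all $l,j$ in case (ii). In case (i) they are summable when $j<r$, and also when $j=r$ and $l\le1$. Hence $\nabla_xF$ has the required smoothness and bounds.

For sufficiently large $k_{i+1}$, the bounds with $l=2$ and $j=0$ have so small a sum that $\nabla_x^2F\succeq\frac{1-q}2I$. Each $G_i$ vanishes near $s=0$. So $\nabla_xF(0,u)=0$ and $\nabla_x^2F(0,u)=\operatorname{diag}(1-q,1+M,1+M)$. In particular, $\norm{D_x\A_k(0,u)}$ equals $M$ at the long steps and $\bar q$ at the short ones.

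\emph{The iterates.} Start at $(1,0)$. Near $s=s_k$, the function $\chi(s/s_{k_i})$ is identically one if $k=k_i$, and identically zero otherwise. Thus, for $\norm y\le1$, the $k$-th step maps $(s_k,y)$ to $(s_{k+1},a_iv(\omega_iu))$ if $k=k_i$, and to $(s_{k+1},-My)$ if $k$ is none of the $k_i$. By induction, $\xx k=(s_k,\yy k)$, where $\yy k=0$ for $k\le k_1$ and
\[
  \yy k(u)=(-M)^{k-k_i-1}a_i\,v(\omega_iu),\qquad\norm{\yy k(u)}\le\eps_{k_{i+1}}\le\eps_k\le1\qquad(k_i<k\le k_{i+1}).
\]
This proves the statements about the iterates, and shows that $M(u)=M$. For $k_i<k\le k_{i+1}$, $j\ge1$ and every $u$,
\begin{equation}\label{eq:example}
  \norm{D^j\xx k(u)}=\big(M^{-k_i-1}q^{jk_i}\big)\,M^{k-k_{i+1}}\,\eps_{k_{i+1}}^{1-j/r_i}M^{jk_{i+1}/r_i}.
\end{equation}

In case (i), let $q_j:=q^{1-j/r}M^{j/r}\le M$. Then \eqref{eq:example} is at most $M^{k-k_{i+1}}q_j^{k_{i+1}}\le q_j^k$. At $k=k_{i+1}$ it equals $q_j^ke^{-\bigO(k_i)}$, and $k_i=o(k)$. So the rate is $q_j$.

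In case (ii), take $j=1$ and $k=k_{i+1}$. For fixed $i$ and $k_i$, the right side of \eqref{eq:example} tends to infinity with $k_{i+1}$, because $\eps_k^{1/k}\to1$. We choose $k_{i+1}$ so that it exceeds $i$. \qed

\subsection{Proof of Theorem~\ref{thm:ana:sharp}}\label{app:ana:sharp}

Write $\eps_k=e^{-\ell_*(k)}$ and $\mu:=\ln M$, and put $a_0:=\eps_1/M$. If $Ma_k\le\eps_{k+1}$, let $\A_k(x):=Mx$. Otherwise let $\A_k(x):=x^2$. In both cases set $a_{k+1}:=\A_k(a_k)$. The first step is a multiplication, and $\eps_k^2\le\eps_{k+1}$ for $k\ge1$. Hence $|\xx k(u)|=a_k\le\eps_k$ for all $k$.

Both maps occur infinitely often. Multiplications alone would violate $a_k\le\eps_k$, and squarings alone would eventually make $Ma_k\le\eps_{k+1}$. In particular $M(u)=M$.

Let $k_0<k_1<\cdots$ be the squaring steps. Then $\xx{k_n}(u)=a_{k_n}e^{\mathrm i2^nu}$, so
\[
  |D^j\xx{k_n}(u)|=2^{nj}a_{k_n}.
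\]
From $\eps_{k_n+1}/M<a_{k_n}\le\eps_{k_n}$ we get $\ln a_{k_n}=-\ell_*(k_n)+\bigO(1)$. Since $a_{k_{n+1}}=M^{k_{n+1}-k_n-1}a_{k_n}^2$, it follows that
\[
  \ell_*(k_{n+1})+\mu(k_{n+1}-k_n)=2\ell_*(k_n)+\bigO(1).
\]

For $\eps_k=q^k$, this says $k_{n+1}=2^{1/\gamma}k_n+\bigO(1)$ with $\gamma=\gamma(q,M)$. So $k_n^\gamma=\bigO(2^n)$, which gives the first bound.

For $\eps_k=e^{-c\sqrt k}$, it gives $\mu(k_{n+1}-k_n)\le c\sqrt{k_n}+\bigO(1)$. Hence $\sqrt{k_{n+1}}-\sqrt{k_n}\le\frac c{2\mu}+o(1)$, and $n\ge(\frac{2\mu}c-o(1))\sqrt{k_n}$. This gives the second bound. \qed

\section{Proofs of Section~\ref{sec:app}}

\subsection{Proof of Theorem~\ref{thm:APG}}\label{app:APG}

We apply Corollary~\ref{cor:smooth} to the state $(\xx k,\xx{k-1})$, which has the same rate as $\xx k$. The updates are definable, hence Borel. Each $\xx k$ is definable, so for each $r$ it is $C^r$ outside a closed null set \cite{DM96}. After discarding countably many null sets, Assumption~\ref{ass:reg}(ii) holds for all $r$.

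For Assumption~\ref{ass:reg}(iii) we follow the treatment of the proximal mapping in \cite{MO22,MO24}. It rests on the following case of \cite[Theorem~5.7]{Lew02}. Let $H(x,p)$ be partly smooth relative to $\Man\times P$, with $P$ open. Suppose that $0\in\ri\partial_xH(x^*,p^*)$ and that $H(\cdot,p^*)|_{\Man}$ has a local minimum with quadratic growth at $x^*$. Then there is a $C^1$ map $\xi$ from a neighbourhood of $p^*$ to $\Man$, with $\xi(p^*)=x^*$ and $0\in\ri\partial_xH(\xi(p),p)$.

Take $x^*=\psi(u^*)$, $p=(w,u,\alpha)$ and $H(x,p):=g(x,u)+\norm{x-w}^2/(2\alpha)$. This function is partly smooth, since adding free variables and a smooth function preserves partial smoothness \cite[Section~4]{Lew02}. For $\alpha\in I$, let $p^*:=(x^*-\alpha\nabla_xf(x^*,u^*),u^*,\alpha)$. Assumption~\ref{ass:ND} gives $0\in\ri\partial_xH(x^*,p^*)$, and strong convexity gives quadratic growth. By convexity, $\xi(p)=\prox_{\alpha g(\cdot,u)}(w)$.

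In a $C^\infty$ chart of $\Man$, the point $\xi(p)$ is a critical point of a function that is $C^\infty$ jointly with $p$. Its Hessian is positive definite at $(x^*,p^*)$, by quadratic growth. The implicit function theorem shows that $\xi$ is $C^\infty$ near $p^*$.

Consequently, the update of \eqref{itr:APG}, as a function of the state and $(u,\alpha,\beta)$, is $C^\infty$ near the compact set $\{(x^*,x^*,u^*)\}\times I\times J$. Its derivatives of each order are therefore bounded on $V\times I\times J$, for some neighbourhood $V$ of $(x^*,x^*,u^*)$. This is Assumption~\ref{ass:reg}(iii) for all $r$. \qed

\subsection{Proof of Corollary~\ref{cor:SGD}}\label{app:SGD}

The bound on the iterates is standard \cite{BBM18}. Since $f_i\ge0$, we have $\norm{\nabla_xf_i}^2\le2Lf_i$. With $q^2:=1-2\alpha\nu+\alpha^2L^2\in[0,1)$, the descent lemma gives
\[
  \mathbb E\big[F(\xx{k+1},u)\mid\xx k\big]\le F(\xx k,u)-\alpha\norm{\nabla_xF(\xx k,u)}^2+\alpha^2L^2F(\xx k,u)\le q^2F(\xx k,u).
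\]
So $\mathbb E\norm{\dd k(u)}^2\le2L\alpha^2q^{2k}F(\xx0(u),u)$. For every $q'>q$, the series $\sum_kq'^{-2k}\norm{\dd k(u)}^2$ has finite expectation. Hence $q(u)\le q$ almost surely, for each $u$. By Fubini's theorem, almost every sample path has $q(u)\le q$ for almost every $u$. Along a fixed path, the updates come from a finite family of $C^\infty$ maps, so Corollary~\ref{cor:smooth} applies. \qed

\subsection{Proof of Corollary~\ref{cor:Sinkhorn}}\label{app:Sinkhorn}

For $d=\A(x,u)-x$ we have
\[
  \sum_ia_ie^{-d_i}=\Big\langle e^x,\ G\frac b{G^Te^x}\Big\rangle=\sum_lb_l=1.
\]
So $\min_id_i\le0\le\max_id_i$, and therefore
\[
  \max_i|\dd k_i(u)|\le\norm{\dd k(u)}_{\rm var}\le\rho(u)^k\norm{\dd0(u)}_{\rm var}.
\]
For every $q\in(\rho(u^*),1)$, the error is thus $\bigO(q^k)$ uniformly near $u^*$. The update is $C^r$, so $u^*$ is $r$-regular.

The map $\A(\cdot,u)$ preserves the entrywise order and commutes with adding a constant to all entries. Its Jacobian is therefore a stochastic matrix, and $M(u^*)=1$ in the maximum norm. Theorem~\ref{thm:main}(ii), with $q$ close to $\rho(u^*)$, gives the result. \qed

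\end{document}
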